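# Matching Bounds for Optimal Chordal Submodels under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a distribution that factors over an $n$-vertex chordal graph $G$ of treewidth $k$. We study the problem of finding the chordal subgraph of $G$ of treewidth at most $t$ that approximates $P$ best in KL-divergence. Put $\tau=\min(t,\lfloor k/2\rfloor)$ and $\Lambda=(k-\tau)(\tau+\log_2k)$. Given the entropies of the cliques of $G$, we solve the problem with $2^{(1+o(1))\Lambda}n$ operations. For every regularly growing $t=t(k)$ with $2\le t<k$, we show that the exponent cannot be lowered to $(1-\varepsilon)\Lambda$ unless the Strong Exponential Time Hypothesis (SETH) fails. In particular, the optimal exponent for lowering the treewidth of a $k$-tree by one is then $(1/4+o(1))k^2$. The lower bound holds for exact optimization of well-conditioned Gaussian models. For binary models with zero probabilities allowed, it holds for approximation within any factor. Under SETH, $k^2/4$ is also the optimal exponent for Chordal Edge Deletion on a tree decomposition of width $k$. Under the Exponential Time Hypothesis (ETH), the clique size $O(\sqrt{\log n})$ that Narasimhan and Bilmes allow for polynomial-time complexity-distortion tradeoffs cannot be enlarged.

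## 1 Introduction and Preliminaries

Inference in a discrete model on a chordal graph takes time exponential in the size of the largest clique. When that is too slow, one may delete edges and accept some distortion. Kjærulff [1] chooses the edges greedily. Narasimhan and Bilmes [2] asked when the best subgraph can be found efficiently even though the separators of the graph are large. Their method enumerates a set of configurations at each separator. They report polynomial time for spanning $(k-1)$-trees of a $k$-tree and for the deletion of a constant number of edges. For the class of all chordal subgraphs they use $2^{k^2}$ configurations, which is polynomial only for $k=O(\sqrt{\log n})$.

This leaves open how much work a separator really requires. For binary variables, a bound of $2^{O(k)}$ would make optimal simplification polynomial in the size of the junction tree tables. Such a bound does hold when $G$ is a single clique [3], and the case $t=1$ is a spanning tree problem [4]. The NP-hardness results of Srebro [5] and of Hemmecke, Lindner and Studený [6] allow unbounded width in the input, so they do not exclude it. Neither does the hardness result of Leland and Choi [7], whose targets are not given as tractable models.

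We determine the answer under SETH, including the constant in the exponent. The exponent is $(1+o(1))\Lambda$, where

$$\Lambda=\Lambda(k,t)=(k-\tau)(\tau+\log k),\qquad \tau=\min(t,\lfloor k/2\rfloor).$$

Here $\log$ has base 2, and $o(1)$ refers to $k\to\infty$. Thus $\Lambda$ is about $k\log k$ for constant $t\ge2$, about $t(k-t)$ for $\log k\ll t\le k/2$, and about $k^2/4$ for all larger $t<k$. The case $t=k-1$ does not conflict with [2], because our subgraphs need not be $(k-1)$-trees.

The difficulty survives large relaxations. Let $N$ be the total size of the tables of a binary model, with zeros allowed. Suppose we are promised that the model factors exactly over a chordal subgraph of treewidth $k/100$. Under ETH, no algorithm running in time $N^{o(\log N)}$ can always find a chordal subgraph of treewidth at most $k-1$ that loses less than one bit.

Our algorithm combines elimination trees [8] with the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof [9]. Włodarczyk [10] earlier used a connection between chordality and graphic matroids to solve Chordal *Vertex* Deletion in time $2^{O(k)}n$. In the lower bound, the grouping of Boolean variables follows Lokshtanov, Marx and Saurabh [11], and the encoding of weights by weak dependencies follows [5]. ETH lower bounds with exponents polynomial in the treewidth were known for subgraph hitting problems [12]. Our construction stores a truth assignment in the edges that a chordal subgraph keeps inside one separator. For large $t$ these edges form a split graph, in keeping with the fact that almost all chordal graphs are split [13].

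Section 2 fixes notation and Section 3 gives the algorithm. Section 4 describes the construction, and Section 5 derives the lower bounds.

## 2 Notation and Terminology

A subgraph used as a model keeps all the vertices. A graph is chordal if it has no induced cycle of length at least four. We use the following standard facts (see [14, 15]).

- Chordality is preserved by vertex deletion and edge contraction.
- The treewidth of a chordal graph is its largest clique size minus one.
- Treewidth does not increase under taking minors.

A $k$-tree is obtained from a clique on $k+1$ vertices by repeatedly adding a vertex adjacent to a clique on $k$ vertices.

**Definition 1.** *A digraph is $t$-admissible if it is acyclic and the parent set $\mathrm{pa}(v)$ of every vertex consists of at most $t$ pairwise adjacent vertices.*

The chordal graphs of treewidth at most $t$ are exactly the underlying graphs of $t$-admissible digraphs. Equivalently, they are built by adding vertices one at a time, each adjacent to a clique of at most $t$ earlier vertices. Such a *construction order* may begin with any prescribed clique.

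A distribution *factors over* $H$ if it is proportional to a product of nonnegative functions on the cliques of $H$. The *distortion* of $H$ is

$$f(H)=\inf\{D(P\|Q): Q\text{ factors over }H\},$$

measured in nats. If $H$ is chordal, the infimum is attained by $\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$ for any admissible orientation. Writing $\mathrm{Ent}$ for entropy under $P$, we get

$$f(H)=\sum_{v\in V}\mathrm{Ent}(X_v\mid X_{\mathrm{pa}(v)})-\mathrm{Ent}(X_V).\tag{1}$$

ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. SETH asserts that for every $\varepsilon>0$ there is a clause length for which SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$ [16].

**Lemma 1.** *An $n$-vertex chordal graph of treewidth at most $k$ is an induced subgraph of a $k$-tree with $O(kn)$ vertices, which can be built in polynomial time.*

*Proof.* Start with a clique of $k+1$ dummy vertices and add the original vertices in a construction order. When $v$ is due, $\mathrm{pa}(v)$ lies in a $k$-vertex clique $Y$ of the current $k$-tree. While $Y\setminus\mathrm{pa}(v)$ contains an original vertex, add a dummy adjacent to $Y$ and substitute it in $Y$ for that vertex. Then add $v$ adjacent to $Y$. □

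## 3 Configurations of a separator

Let $G$ be chordal of treewidth $k$, and let $1\le t\le k$. We minimize $\sum_v c(v,\mathrm{pa}(v))$ over all $t$-admissible orientations of subgraphs of $G$, for given costs $c$ in $\mathbb R\cup\{\infty\}$. By (1) this includes the distortion, with or without a penalty on the number of edges or free parameters. We first count the possible traces of a solution on a clique.

**Lemma 2.** *There are at most $2^{(1+o(1))\Lambda}$ $t$-admissible digraphs on $k+1$ labelled vertices, uniformly in $t$.*

*Proof.* Put $m=k+1$. A nonempty parent set $\mathrm{pa}(v)$ has a unique *last* element $\pi(v)$, and its other elements are parents of $\pi(v)$.

Suppose $t\le\log^2k$. The map $\pi$ is one of $(m+1)^{m-1}$ rooted forests. Working down from the roots, each parent set has at most $2^t$ possibilities. The logarithm of the count is at most $k\log k+tk+O(k)=\Lambda+O(k)$.

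Suppose $t>\log^2k$. A chordal graph of treewidth $j\le t$ has a construction order beginning with a clique of $j+1$ vertices. Each of the other $k-j$ vertices has at most $m2^j$ possible parent sets. There are thus at most $m!\,(m2^j)^{k-j}$ such graphs, each with at most $m!$ acyclic orientations. Since $j(k-j)\le\tau(k-\tau)$, the logarithm of the count is at most $\Lambda+O(k\log k)$.

In each case the error term is $O(\Lambda/\log k)$. □

Two chordal graphs that agree on a separator need not have a chordal union. The next lemma reduces this global obstruction to connectivity.

Fix a nice tree decomposition of $G$ with $O(kn)$ nodes, whose bags are cliques of $G$. Its root and leaf bags are empty. Every non-leaf node introduces one vertex, forgets one vertex, or joins two children with equal bags. Let $\rho$ be an extra vertex, and put $\pi(v)=\rho$ when $v$ has no parents.

**Lemma 3.** *Let $D$ orient a subgraph of $G$. Suppose that $D$ induces a $t$-admissible digraph on every bag, and that each set $\mathrm{pa}(v)\cup\{v\}$ lies in a bag. Then $D$ is $t$-admissible if and only if the edges $\{v,\pi(v)\}$ connect $V\cup\{\rho\}$.*

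*Proof.* The hypotheses make $\pi$ well defined and leave only acyclicity in question. If $D$ is acyclic, iterating $\pi$ leads from every vertex to $\rho$.

Conversely, the vertices from which $\pi$ leads to $\rho$ form a connected component of the graph with edges $\{v,\pi(v)\}$. If this graph is connected, every vertex therefore has a finite depth below $\rho$. Each parent of $v$ is $\pi(v)$ or a parent of $\pi(v)$. By induction it has smaller depth than $v$, so $D$ is acyclic. □

We use the following theorem from [9]. *Given a set $\mathcal A$ of weighted partitions of an $m$-element set, one can find, with $|\mathcal A|2^{O(m)}$ operations, a subset $\mathcal A'$ of size at most $2^{m-1}$ with this property: for every partition $\sigma$, the least weight of a member whose join with $\sigma$ has one block is the same in $\mathcal A'$ as in $\mathcal A$.* We call this *reducing* $\mathcal A$.

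A *configuration* of a bag $S$ consists of a $t$-admissible digraph $D$ on $S$ and a set of *closed* vertices of $S$. The other vertices are *open*. For each configuration we store a set of entries, each a partition of $S\cup\{\rho\}$ with a cost.

```
Algorithm 1: Finding an optimal admissible digraph
for each node, bottom up, do
    leaf:        store the partition {{ρ}} with cost 0.
    introduce v: extend D in every admissible way that has no arc from v
                 to a closed vertex; v is open and forms its own block.
    forget v:    keep the entries in which v and its children in D are
                 closed and v is not alone in its block; delete v.
    join:        combine entries with equal D and disjoint closed sets;
                 unite the closed sets, join the partitions, add the costs.
    For each entry and each set of open vertices, store a copy in which
    these vertices are closed. Closing v adds c(v, pa(v)) to the cost
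    and merges the blocks of v and π(v).
    Reduce the set of entries of each configuration.
return the cheapest entry at the root.
```

**Theorem 4.** *Given the costs $c$, Algorithm 1 finds an optimal solution with $2^{(1+o(1))\Lambda}n$ operations, counting an addition or comparison of costs as one operation.*

*Proof.* First omit the reductions. An entry at the root determines a digraph on $V$, and each vertex $v$ has been closed at exactly one node.

We claim that every parent $u$ of $v$ lies in the bag of that node. Otherwise, walk to it from a bag containing $u$ and $v$, and consider the step at which $u$ disappears. If the step goes up, then $u$ was forgotten while $v$ was open. If it goes down, then $u$ was introduced after $v$ was closed. The algorithm forbids both.

Hence the recorded cost is correct and Lemma 3 applies. The condition on blocks at forget nodes ensures that every vertex is connected to $\rho$, so the digraph is admissible. Conversely, any admissible solution is produced by closing each $v$ at one node whose bag contains $\mathrm{pa}(v)\cup\{v\}$.

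Now fix a node, a configuration, and the choices made outside the subtree of the node. An entry affects the outcome only through its cost and through whether its partition, joined with the partition induced from outside, has one block. Reduction therefore preserves the optimum.

Each node takes $2^{O(k)}$ operations per admissible digraph on its bag. Since $k=o(\Lambda)$, Lemma 2 gives the bound. □

A limit on the number of edges can be imposed by adding a counter to the configuration, at a polynomial cost in $n$.

## 4 Encoding a formula in a separator

Let $2\le t<k$, with $k$ large. Set

$$b=\tau-1,\quad J=\max\Big(1,\Big\lfloor\frac{k}{\tau\log k}\Big\rfloor\Big),\quad g=k-Jb-10,\quad p=\Big\lfloor\log\Big(J\binom b{\lceil b/2\rceil}\Big)\Big\rfloor .$$

Then $g\ge k-\tau-k/\log k-10$ and $p\ge\tau+\log k-2\log\tau-\log\log k-3$, so

$$pg\ge(1-o(1))\Lambda.\tag{2}$$

Let $\varphi$ be a nonempty CNF formula with no empty clause, on $pg$ variables divided into $g$ groups of $p$. The construction consists of vertex-disjoint *units*. Each unit has a set of *mandatory edges* and some sets of vertex pairs called *bundles*.

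**Definition 2.** *A trap is a set of $t+2$ vertices with one distinguished pair, its gap. All its other pairs are mandatory edges. The trap is sprung in a graph $H$ if $H$ contains these edges and a path that joins the ends of the gap and has no other vertex in the trap.*

A sprung trap gives a $K_{t+2}$ minor, so a graph of treewidth at most $t$ has none.

**The main unit.** It has a *hub* $h$, a *centre* $o$, disjoint *blocks* $A_1,\dots,A_J$ of size $b$ with union $A$, and *ports* $\beta_1,\dots,\beta_g$. The pairs within each $A_j\cup\{h,o\}$ and the pairs $h\beta_\gamma$ are mandatory. Choose distinct sets $Y_a$, for $a\in\{0,1\}^p$, each consisting of $\lceil b/2\rceil$ vertices of a single block. Define

$$\mathrm{on}(\gamma,a)=\{\alpha\beta_\gamma:\alpha\in Y_a\}.$$

If $t\ge3$, add a trap for each $\gamma$ and $a$. It consists of $Y_a\cup\{h,o\}$, a new *terminal* $v_{\gamma,a}$, and $t-1-|Y_a|\ge1$ new *interior* vertices. Its gap is $ov_{\gamma,a}$. Define

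$$\mathrm{sel}(\gamma,a)=\{v_{\gamma,a}\beta_\gamma\}.$$

A *state* of group $\gamma$ is an assignment $a$. It *activates* $\mathrm{on}(\gamma,a)$ and, if $t\ge3$, also $\mathrm{sel}(\gamma,a)$.

**Switches.** A switch $s$ is a unit with one trap and one port $\beta$ outside the trap. The trap consists of the switch's own hub and centre, two terminals $v^+,v^-$, and $t-2$ interior vertices. Its gap is $v^+v^-$. The edge from the hub to $\beta$ is mandatory. The two states of the switch activate the bundles $s^+=\{v^+\beta\}$ and $s^-=\{v^-\beta\}$, respectively.

In every unit, mandatory edges join the hub to all other vertices.

**Lemma 5.**

1. *For any choice of states, the mandatory edges and active bundles of a unit form a chordal graph of treewidth at most $t$.*
2. *Let $H$ have treewidth at most $t$ and contain all mandatory edges. Then $H$ does not contain both bundles of a switch. If $t=2$, or if $H$ contains some bundle $\mathrm{sel}(\gamma,\cdot)$, then $H$ contains at most one bundle $\mathrm{on}(\gamma,\cdot)$.*

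*Proof.* For the first part, add the vertices of the main unit in the order hub, centre, blocks, interior vertices, terminals, ports. Each is adjacent to a clique of at most $t$ earlier vertices. For a port in state $a$, this clique is $Y_a\cup\{h,v_{\gamma,a}\}$, or $Y_a\cup\{h\}$ when $t=2$. The same order works for a switch.

For the second part, the two bundles of a switch together spring its trap. Suppose that $H$ contains $\mathrm{sel}(\gamma,a)$ and $\mathrm{on}(\gamma,a')$ with $a'\ne a$. Pick $\alpha\in Y_{a'}\setminus Y_a$. The path $o,\alpha,\beta_\gamma,v_{\gamma,a}$ then springs a trap. If $t=2$, two different bundles $\mathrm{on}(\gamma,\cdot)$ give a cycle $o,\alpha,\beta_\gamma,\alpha'$, which together with $h$ has a $K_4$ minor. □

**Lists and demands.** A *list* is a sequence of bundles, and a graph *satisfies* it by containing at least one of them. For each clause of $\varphi$, form the list of all $\mathrm{on}(\gamma,a)$ such that giving group $\gamma$ the assignment $a$ satisfies the clause. If $t\ge3$, also form for each $\gamma$ the list of all $\mathrm{sel}(\gamma,a)$.

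For each of these lists $(B_1,\dots,B_m)$, create new switches $s_1,\dots,s_{m-1}$ and the *short lists*

$$(s_{i-1}^-,\;B_i,\;s_i^+),\qquad 1\le i\le m,$$

omitting $s_0^-$ and $s_m^+$. A *demand* is obtained by choosing one pair from each bundle of a short list. It consists of at most three pairs, which lie in different units. A graph *meets* the demand if one of these pairs is an edge. A graph satisfies a short list if and only if it meets all the demands obtained from it.

**Lemma 6.** *If $\varphi$ is satisfiable, then states can be chosen so that the graph $H_0$ of all mandatory edges and active bundles meets every demand. Conversely, if a graph of treewidth at most $t$ contains the mandatory edges and meets every demand, then $\varphi$ is satisfiable.*

*Proof.* Give the groups their states from a satisfying assignment. Each list then has an active bundle $B_j$. Activating $s_i^+$ for $i<j$ and $s_i^-$ for $i\ge j$ satisfies its short lists.

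For the converse, suppose that the graph contains no bundle of some list. The successive short lists force $s_1^+,s_2^+,\dots$, because no switch has both bundles. The last short list then fails. So the graph satisfies every list. By Lemma 5, it contains at most one bundle $\mathrm{on}(\gamma,a)$ for each $\gamma$. Assign that $a$ to group $\gamma$, choosing arbitrarily if there is none. This assignment satisfies every clause. □

**The host graph.** We define $G_0$ by giving a tree decomposition and making every bag a clique.

- The central bag is $Z=\{h,o,\beta_1,\dots,\beta_g\}\cup A$.
- For each original list, attach a path of $m$ bags to $Z$. The $i$th bag contains $Z$, the terminal of $B_i$ if it has one, and the hubs, terminals and ports of $s_{i-1}$ and $s_i$. Its size is at most $Jb+g+11=k+1$.
- Attach each trap as a leaf to a path bag that contains its terminals.
- For each demand $d$, create a *demand vertex* $x_d$. The at most six vertices of $d$ lie in a common path bag. Attach to that bag a leaf consisting of these vertices and $x_d$.

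Each terminal of the main unit occurs in exactly one path bag, and each switch meets two consecutive path bags. So this is a tree decomposition, and $G_0$ is chordal of treewidth at most $k$. It contains all mandatory edges, all bundles, and the edges from the main hub to the other hubs. It has $2^{b}(k|\varphi|)^{O(1)}$ vertices.

## 5 Lower bounds for optimal submodels

We turn the construction into a distribution in two ways. The first uses parity constraints.

**Lemma 7.** *In time $2^{O(k)}|\varphi|^{O(1)}$ one can construct a $k$-tree $G$ and the clique tables of a binary distribution $P$ that factors over $G$, with the following properties. If $\varphi$ is satisfiable, some chordal subgraph of $G$ of treewidth at most $t$ has distortion $0$. Otherwise every subgraph of $G$ of treewidth at most $t$ has distortion at least $\ln2$.*

*Proof.* For each mandatory edge $uv$, add to $G_0$ a vertex $z$ adjacent to $u$ and $v$. Add also two *test vertices*, one adjacent to $u,z$ and the other to $v,z$. Apply Lemma 1 to obtain $G$.

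Take independent fair bits $w$ and $r_U$, one for each unit $U$. Assign values modulo 2 as follows.

| Vertex | Value |
|---|---|
| hub or demand vertex | $w$ |
| centre, block vertex or terminal of $U$ | $r_U$ |
| port of $U$ | $r_U+w$ |
| test vertex on $u,z$ | $X_u+X_z$ |
| any other vertex | a new independent fair bit |

The resulting $P$ is uniform on a linear subspace, so its tables can be computed by linear algebra.

Fix any states and one pair from each demand. The subspace is defined by the following equations.

- The ends of a mandatory edge between two vertices of value $r_U$ are equal. These edges connect all such vertices of $U$.
- The ends of each active pair sum to the hub of their unit.
- Every hub equals the main hub.
- Each $x_d$ is the sum of the ends of the pair chosen from $d$.
- Each test vertex is the sum of its two vertices.

Every equation is supported on a clique of $G$. Since $P$ is proportional to the product of their indicators, it factors over $G$.

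Suppose $\varphi$ is satisfiable. Start from the graph $H_0$ of Lemma 6 and join the main hub to the other hubs. These new edges are bridges. Attach each $x_d$ to a pair of $d$ that is an edge of $H_0$. Attach the vertices $z$ and the test vertices as above, and leave the dummies isolated. The result is chordal and has treewidth at most $t$. Its cliques support all the equations, so its distortion is $0$.

Conversely, let $H\subseteq G$ have $f(H)<\ln2$, and let $x$ be a demand or test vertex. We claim that, for some clique of $H$ containing $x$, the value of $x$ is a linear combination of the other values in that clique. If not, let $P'$ be obtained from $P$ by replacing $X_x$ with an independent fair bit. Then $P'$ and $P$ agree on every clique of $H$, and the entropy of $P'$ is larger by $\ln2$. Every $Q$ that factors over $H$ has $\mathbb E_P\ln Q=\mathbb E_{P'}\ln Q$, and hence

$$D(P\|Q)=D(P'\|Q)+\ln2\ge\ln2 .$$

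This contradiction proves the claim.

Applied to the test vertices, the claim shows that $H$ contains each path $u,z,v$. For $x_d$, the bit $w$ is not a combination of dummies and at most one vertex from each pair of $d$, because the bits $r_U$ are independent. So $H$ meets $d$.

Delete the demand, test and dummy vertices, and contract each $z$ into one of its two neighbours. The resulting minor of $H$ is contained in $G_0$, contains the mandatory edges, and meets every demand. If $H$ has treewidth at most $t$, Lemma 6 shows that $\varphi$ is satisfiable. □

The second distribution has only weak pairwise dependencies. We first pass to a weighted graph.

For each switch, add to $G_0$ a *link trap* as a new leaf bag. It consists of the main hub, the hub of the switch, and $t$ new interior vertices. Its gap is the pair of hubs. Call the resulting graph $G_1$. Let $M$ be its set of mandatory edges, including those of the link traps, and let $q$ be the number of demands.

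Give weight $9q^2$ to each edge of $M$, weight $1$ to each edge of $G_1$ at a demand vertex, and weight $0$ to all other pairs. Write $\mathrm{wt}(H)$ for the total weight of the edges of $H$, and put $W=9q^2|M|+2q$.

**Lemma 8.** *If $\varphi$ is satisfiable, $G_1$ has a chordal subgraph of treewidth at most $t$ and weight $W$ that contains no gap. Otherwise every graph of treewidth at most $t$, whether or not it is a subgraph of $G_1$, has weight at most $W-1$.*

*Proof.* In the first case, add the mandatory edges of the link traps to $H_0$. This glues chordal graphs of treewidth at most $t$ along single vertices. Then attach each $x_d$ to a pair of $d$ that is an edge of $H_0$.

Now let $H$ have treewidth at most $t$ and weight at least $W$. The edges at demand vertices weigh at most $6q<9q^2$ in total, so $H$ contains $M$.

Suppose some $x_d$ has weighted edges in $H$ to two different units. One of them is a switch. There is a path from its hub through $x_d$ to the hub of the other unit. If that unit is also a switch, continue through its link trap to the main hub. This path springs the link trap of the first switch, which is impossible.

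Each $x_d$ therefore has at most two weighted edges. The total weight forces exactly two, and they go to a pair of $d$. Contracting one of these two edges for every $d$ gives a minor to which Lemma 6 applies. □

**Lemma 9.** *Let $R$ be a symmetric $n\times n$ matrix with zero diagonal and integer entries in $[0,3n]$, and put $\mathrm{wt}(uv)=R_{uv}^2$. Let $\lambda=1/(C_0n^7)$, where $C_0$ is a sufficiently large absolute integer constant. Let $P$ be the centred Gaussian with precision matrix $I-\lambda R$. This matrix has condition number at most $2$, and every chordal graph $H$ on $V$ satisfies*

$$\Big|f(H)-\frac{\lambda^2}2\big(\mathrm{wt}(K_V)-\mathrm{wt}(H)\big)\Big|\le\frac{\lambda^2}8,$$

*where $K_V$ is the complete graph.*

*Proof.* Put $\eta=\lambda\|R\|\le3n^2\lambda$. The condition number is at most $(1+\eta)/(1-\eta)\le2$. The covariance matrix is $\Sigma=I+\lambda R+O(\eta^2)$ in operator norm, and $\Sigma_{vv}=1+O(\eta^2)$. For $v\notin Y$,

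$$\mathrm{Var}(X_v\mid X_Y)=\Sigma_{vv}-\Sigma_{vY}\Sigma_{YY}^{-1}\Sigma_{Yv}=\Sigma_{vv}-\lambda^2\sum_{u\in Y}R_{uv}^2+O(\eta^3).$$

Taking logarithms gives

$$\mathrm{Ent}(X_v\mid X_Y)=\mathrm{Ent}(X_v)-\frac{\lambda^2}2\sum_{u\in Y}R_{uv}^2+O(\eta^3).$$

Substitute this into (1) for $H$ and for $K_V$, and use $f(K_V)=0$. The total error is $O(n\eta^3)=O(\lambda^2/C_0)$. □

Call an integer function $t(k)$, defined for $k\ge3$, *regular* if it is computable in polynomial time, $2\le t(k)<k$, and $0\le t(k+1)-t(k)\le1$.

**Theorem 10.** *Assume SETH. Let $t=t(k)$ be regular and let $\varepsilon>0$. Neither of the following problems can be solved in time $2^{(1-\varepsilon)\Lambda(k,t)}$ times a polynomial in the input length. In both, the input includes a $k$-tree $G$ and a distribution $P$ that factors over $G$.*

1. *$P$ is binary and is given by its clique tables, which may contain zeros. Distinguish the case that some chordal subgraph of $G$ of treewidth at most $t$ has distortion $0$ from the case that every subgraph of $G$ of treewidth at most $t$ has distortion at least $\ln 2$.*
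2. *$P$ is Gaussian, with a rational precision matrix of condition number at most $2$, and a rational $\theta$ is given. Distinguish the case that some chordal subgraph of $G$ of treewidth at most $t$ has distortion at most $\theta$ from the case that every graph on $V$ of treewidth at most $t$ has distortion at least $\theta+n^{-C}$. Here $C$ is an absolute constant.*

*Proof.* Let $\varphi$ have $\nu$ variables and bounded clause length. Choose the least $k$ with $pg\ge\nu$, and add unused variables. Regularity gives $\Lambda(k,t(k))\le(1+o(1))\Lambda(k-1,t(k-1))$. So (2), applied at $k-1$, yields $\Lambda\le(1+o(1))\nu$. In particular $k=o(\nu)$.

For the first problem, use Lemma 7. For the second, embed $G_1$ in a $k$-tree by Lemma 1, and let $R_{uv}$ be the square root of the weight of $uv$. Set

$$\theta=\frac{\lambda^2}2\big(\mathrm{wt}(K_V)-W\big)+\frac{\lambda^2}8 .$$

If $\varphi$ is satisfiable, Lemmas 8 and 9 give a chordal subgraph of treewidth at most $t$ and distortion at most $\theta$. Otherwise every chordal graph of treewidth at most $t$ has distortion at least $\theta+\lambda^2/4$. Any graph of treewidth at most $t$ is contained in such a chordal graph, and its distortion is no smaller.

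Both instances are built in time $2^{O(k)}\nu^{O(1)}=2^{o(\nu)}$. An algorithm with the stated running time would decide $\varphi$ in time $2^{(1-\varepsilon+o(1))\nu}$ for every fixed clause length. This contradicts SETH. □

The distortion of a chordal graph can be evaluated from (1), so finding an optimal chordal subgraph is at least as hard as these problems. In the first problem the optimum is zero whenever $\varphi$ is satisfiable. The bound therefore also applies to approximation within any factor.

We now apply the construction to the other classes of subgraphs considered in [2].

### 5.1 Chordal subgraphs with a given number of edges

Chordal Edge Deletion asks for a chordal subgraph with as many edges as possible in an arbitrary unweighted graph.

**Corollary 11.** *Each of the following can be solved with $2^{(1/4+o(1))k^2}n^{O(1)}$ operations. Under SETH, neither can be solved in time $2^{(1/4-\varepsilon)k^2}$ times a polynomial in the input length, for any $\varepsilon>0$.*

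1. *Chordal Edge Deletion, given a tree decomposition of width $k$.*
2. *Given a Gaussian model on a $k$-tree and an integer $s$, finding a chordal subgraph of least distortion among those with at most $s$ edges.*

*Proof.* The upper bounds follow from Theorem 4 with $t=k$. For the first problem, complete all bags. Let $c(v,Y)=-|Y|$ if $Y$ consists of original neighbours of $v$, and let $c(v,Y)=\infty$ otherwise. For the second, use the edge counter.

For the lower bounds, take $t=k-1$, so that $\Lambda=(1/4+o(1))k^2$. Let $G^-$ be $G_1$ with all gaps deleted. No trap is sprung in a chordal subgraph of $G^-$. Indeed, an interior vertex has no neighbours outside its trap, so together with a shortest springing path it would form an induced cycle of length at least four.

For $t\ge3$, the converse arguments in Lemmas 5, 6 and 8 use the treewidth bound only to exclude sprung traps. The contractions in Lemma 8 preserve chordality and, within $G^-$, add only bundle pairs. Hence $G^-$ has a chordal subgraph of weight at least $W$ if and only if $\varphi$ is satisfiable.

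Put $\mu=2|E(G^-)|+1$. Form $G'$ by adding, for each edge $e$ of $G^-$, $\mu\,\mathrm{wt}(e)$ new vertices adjacent to both ends of $e$. This graph still has treewidth at most $k$. A chordal $H\subseteq G^-$ extends to a chordal subgraph of $G'$ with at least $\mu(\mathrm{wt}(G^-)+\mathrm{wt}(H))$ edges: a new vertex keeps both its edges if $e\in H$, and one otherwise.

Conversely, if $e\notin H$, at most one of its new vertices can keep both edges, since two would give an induced 4-cycle. So any chordal extension of $H$ has fewer than $\mu(\mathrm{wt}(G^-)+\mathrm{wt}(H)+1)$ edges. Thus $\varphi$ is satisfiable if and only if $G'$ has a chordal subgraph with at least $s=\mu(\mathrm{wt}(G^-)+W)$ edges.

For the second problem, apply Lemma 9 to the adjacency matrix of $G'$, inside a $k$-tree containing $G'$. A graph with at most $s$ edges has weight $s$ exactly when it consists of $s$ edges of $G'$. A chordal graph with more than $s$ edges can be cut down to exactly $s$ by deleting edges at simplicial vertices. So the least distortion decides $\varphi$. The running time calculation is that of Theorem 10. □

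### 5.2 Lowering the width by one when much more is possible

In Theorem 10, the width that suffices and the width that is excluded differ by one. For chordal subgraphs, a different trap separates them by any constant factor.

**Theorem 12.** *Assume ETH and fix $0<\delta<1$. Consider binary models on $k$-trees with $n\le2^{\delta k}$ vertices, given by clique tables with $N$ entries in total, zeros allowed. No algorithm running in time $N^{o(\log N)}$ distinguishes the following cases.*

1. *Some chordal subgraph of treewidth at most $\delta k$ has distortion $0$.*
2. *Every chordal subgraph of treewidth at most $k-1$ has distortion at least $\ln2$.*

*Proof.* Put $\ell=\lceil4/\delta\rceil$. We change the units of Section 4 as follows. Take $J=1$ and $b=g=\lfloor k/(4\ell)\rfloor$, with $p$ and the sets $Y_a$ defined as before. Then $pg=\Omega(\delta^2k^2)$. Each group now has $\ell$ ports $\beta_{\gamma,1},\dots,\beta_{\gamma,\ell}$, each joined to the hub by a mandatory edge.

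Replace the trap for $(\gamma,a)$ by a *spider* with base $Y=Y_a\cup\{h\}$. It has new terminals $v_1,\dots,v_\ell$, a new apex $y$, and new disjoint sets $C_1,\dots,C_\ell$. These sets have sizes as equal as possible, and their union $C$ has $k-|Y|$ vertices. The pairs within each $Y\cup C_i\cup\{y\}$ and each $Y\cup C_i\cup\{v_i\}$ are mandatory. The bundles are

$$\mathrm{sel}(\gamma,a)=\{v_i\beta_{\gamma,i}:1\le i\le\ell\},\qquad \mathrm{on}(\gamma,a)=\{\alpha\beta_{\gamma,i}:\alpha\in Y_a,\ 1\le i\le\ell\}.$$

A switch is now a unit of this same kind with $b=2$ and $p=g=1$. Its bundles are $s^+=\mathrm{sel}(1,0)$ and $s^-=\mathrm{on}(1,1)$. Lists and demands are defined as before.

In the host graph, a path bag now contains $Z$ (with all the main ports), the terminals of $B_i$, and the hub, centre, block, ports and terminals of its two switches. Its size is at most $k/2+O(\ell)$. Each spider is attached, at a path bag containing its terminals, as the path of bags

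$$Y\cup C_1\cup\dots\cup C_i\cup\{v_i,\dots,v_\ell\}\quad(1\le i\le\ell),\qquad\text{followed by}\qquad Y\cup C\cup\{y\}.$$

For large $k$, all bags have at most $k+1$ vertices. The neighbours of $y$ in $G_0$ are exactly $Y\cup C$.

We verify the two parts of Lemma 5 for these units. For the first, add the vertices in the order hub, centre, block, apexes, sets $C_i$, terminals, ports. Each is adjacent to a clique of at most $b+2+\lceil k/\ell\rceil\le\delta k$ earlier vertices.

For the second, let $H\subseteq G_0$ be chordal and contain the mandatory edges, $\mathrm{sel}(\gamma,a)$ and $\mathrm{on}(\gamma,a')$, where $a\ne a'$. Pick $\alpha\in Y_{a'}\setminus Y_a$. Let $T$ consist of $\alpha$, the ports of $\gamma$, and the terminals of the spider for $(\gamma,a)$. Then $T$ is connected in $H$ and contains no neighbour of $y$. Every vertex of $Y\cup C$ is adjacent to $y$ and to a vertex of $T$.

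If two vertices of $Y\cup C$ were nonadjacent, a shortest path between them through $T$ would form, with $y$, an induced cycle of length at least four. So $Y\cup C\cup\{y\}$ is a clique, and $H$ has treewidth $k$. The second part of Lemma 5 therefore holds for chordal subgraphs of $G_0$ of treewidth at most $k-1$.

The proofs of Lemmas 6 and 7 now apply, with width $\delta k$ in the satisfiable case and with chordal subgraphs of width at most $k-1$ in the other. The minor formed at the end of Lemma 7 is contained in $G_0$ and is chordal when $H$ is, as required.

For a 3-CNF formula on $\nu$ variables we may take $k=O(\sqrt\nu/\delta)$. The instance has $n=2^bk^{O(1)}\le2^{\delta k}$ vertices and $N=2^{O(k)}$ table entries. Time $N^{o(\log N)}$ is then $2^{o(\nu)}$. □

### 5.3 Complexity-distortion tradeoffs

One of the complexity measures proposed in [2] is the total state space of the maximal cliques. For this measure, the range of clique sizes treated there is the largest possible.

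**Corollary 13.** *Assume ETH and let $\kappa(n)/\sqrt{\log n}\to\infty$. Consider binary models, zeros allowed, on chordal graphs whose cliques have at most $\kappa(n)$ vertices. No polynomial-time algorithm approximates, within any factor, the least distortion of a chordal subgraph whose total state space is within a given budget.*

*Proof.* Use the instances of Theorem 12 with $\delta=1/4$ and budget $2^k$. In the first case, a subgraph of distortion $0$ has total state space at most $n2^{k/4+1}\le2^k$. In the second, every chordal subgraph within the budget has treewidth less than $k$, and hence distortion at least $\ln2$.

For a constant $c>0$, add isolated fair bits until there are $n'=\lceil2^{ck^2}\rceil$ variables, and raise the budget by $2$ for each. For large $k$ we have $k+1\le\kappa(n')$. A polynomial-time algorithm would then decide 3-SAT in time $2^{O(c\nu)}$. Since $c$ is arbitrary, this contradicts ETH. □

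## 6 Results

Table 1 collects the exponents. In each row, the upper bound is unconditional and the matching lower bound assumes SETH.

| Class of chordal subgraphs | Optimal exponent, up to a factor $1+o(1)$ |
|---|---|
| treewidth at most $t$, constant $t\ge2$ | $k\log k$ |
| treewidth at most $t$, regular $t$ with $\log k\ll t\le k/2$ | $t(k-t)$ |
| treewidth at most $t$, regular $t$ with $k/2\le t<k$ | $k^2/4$ |
| at most $s$ edges, $s$ part of the input | $k^2/4$ |

Table 1: Exponents for finding the submodel of least distortion in a model of treewidth $k$

For subgraphs that need not be chordal, Theorem 10 gives the same lower bound, but we have no matching algorithm. Our bounds for approximation within any factor use deterministic relations among the variables. For Gaussian models the gap is only inverse polynomial, and we leave open whether they admit a faster constant-factor approximation.

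## References

[1] U. Kjærulff, "Reduction of computational complexity in Bayesian networks through removal of weak dependencies", Proc. UAI, pp. 374–382, 1994.

[2] M. Narasimhan and J. Bilmes, "Optimization on Seperator Trees", Technical Report UWEETR-2004-0018, University of Washington, 2004.

[3] K. Kangas, T. Niinimäki and M. Koivisto, "Learning chordal Markov networks by dynamic programming", Proc. NIPS, 2014.

[4] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees", IEEE Transactions on Information Theory 14 (1968), pp. 462–467.

[5] N. Srebro, "Maximum likelihood bounded tree-width Markov networks", Artificial Intelligence 143 (2003), pp. 123–138.

[6] R. Hemmecke, S. Lindner and M. Studený, "Learning restricted Bayesian network structures", arXiv:1011.6664, 2010.

[7] J. Leland and Y. Choi, "On the hardness of approximating distributions with tractable probabilistic models", arXiv:2506.01281, 2025.

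[8] J. W. H. Liu, "The role of elimination trees in sparse factorization", SIAM Journal on Matrix Analysis and Applications 11 (1990), pp. 134–172.

[9] H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth", Information and Computation 243 (2015), pp. 86–111.

[10] M. Włodarczyk, "Tight bounds for chordal/interval vertex deletion parameterized by treewidth", Proc. ICALP, 2023.

[11] D. Lokshtanov, D. Marx and S. Saurabh, "Known algorithms on graphs of bounded treewidth are probably optimal", ACM Transactions on Algorithms 14 (2018).

[12] M. Cygan, D. Marx, M. Pilipczuk and M. Pilipczuk, "Hitting forbidden subgraphs in graphs of bounded treewidth", Information and Computation 256 (2017), pp. 62–82.

[13] E. A. Bender, L. B. Richmond and N. C. Wormald, "Almost all chordal graphs split", Journal of the Australian Mathematical Society A 38 (1985), pp. 214–221.

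[14] J. R. S. Blair and B. Peyton, "An introduction to chordal graphs and clique trees", in Graph Theory and Sparse Matrix Computation, Springer, 1993.

[15] T. Kloks, "Treewidth: Computations and Approximations", Springer, 1994.

[16] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT", Journal of Computer and System Sciences 62 (2001), pp. 367–375.
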